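\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{obs}[theorem]{Observation}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}

\title{The Price of Explainability for Balanced Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every $k$-medians clustering can be replaced by one that is described by a tree of axis-aligned cuts, losing a factor of at most $1+H_{k-1}$ in cost (Gupta, Pittu, Svensson and Yuan, FOCS 2023). The replacement may change the sizes of the clusters. We ask what explainability costs if the sizes must be kept.

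We show that the price rises from logarithmic to \emph{polynomial}. There are instances with $k$ equal clusters on which every tree with $k$ equal leaves loses a factor of $k^{\Omega(1)}$. Algorithms that choose their coordinates from the centers alone, as Random Thresholds does, lose $\Omega(k^{0.58})$. Conversely, we give an algorithm that keeps all sizes exactly and loses at most $2k-1$.

Finally, we allow each size to change by a factor of $1\pm\eps$. The price is then $O(\eps^{-1}\ln^2 k)$, and a polynomial dependence on $1/\eps$ is necessary.
\end{abstract}

\section{Introduction}

Clustering often comes with requirements on the sizes of the clusters. Customers are divided evenly among service teams, and records evenly among machines. In such settings one would also like to state the assignment rule in simple terms. This paper studies whether the two requirements can be met together.

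We use the model of Dasgupta, Frost, Moshkovitz and Rashtchian~\cite{DFMR20}, in which an explanation is a \emph{threshold tree}. Each internal node compares one coordinate with a threshold, and the $k$ leaves are the clusters. The \emph{price of explainability} is the factor by which the best such tree can exceed the cost of an unrestricted ``reference'' clustering.

For $k$-medians in $\ell_1$ this price is well understood. Dasgupta et al.\ placed it between $\Omega(\ln k)$ and $O(k)$. Choosing the cuts at random brought the upper bound down to $O(\ln^2k)$~\cite{GJPS21} and $O(\ln k\ln\ln k)$~\cite{MS21,EMN22}. Gupta, Pittu, Svensson and Yuan~\cite{GPSY23} then proved that this \emph{Random Thresholds} algorithm loses exactly $1+H_{k-1}$ in the worst case, where $H_{k-1}$ is the harmonic number, and that no algorithm beats $(1-o(1))\ln k$. An $O(\ln k)$ analysis was also given by Makarychev and Shan~\cite{MS23}.

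All these algorithms let a point that is cut off from its center join whichever cluster it lands in. They therefore do not control how large the clusters become. Call a tree \emph{faithful} if its $k$ leaves have the same sizes as the reference clusters, and \emph{$\eps$-faithful} if the sizes agree up to a factor of $1\pm\eps$. For data in general position faithful trees always exist, since each threshold can be slid to the appropriate quantile. Our question is:
\begin{quote}
How much more than the reference clustering does the best faithful tree cost?
\end{quote}

The constraint matters already for $k=2$. Let one cluster consist of the $d$ unit vectors and many copies of $\mathbf 0$, and let the other consist of the same total number of copies of $\mathbf 1$. Perturb the points so that $e_i$ is the largest in coordinate $i$. A median cut in coordinate $i$ sends $e_i$ to the wrong side, and sends a copy of $\mathbf 1$ the other way to compensate. The cost rises from $d$ to $3d-2$, whereas the unconstrained price is $2$.

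It may seem that this only doubles the effect of each mistake. Our main result is that the compensating moves can feed on each other, whatever tree is used.

\begin{theorem}[Lower Bound for All Trees]\label{thm:lower}
There is a constant $c>0$ with the following property. For every $k\ge2$ and $\eps\in[0,1)$, there is a reference clustering with $k$ clusters of equal and arbitrarily large size such that every $\eps$-faithful tree costs $\Omega(\min\{k,1/\eps\}^{c})$ times the reference cost. In particular, faithful trees can lose a factor of $\Omega(k^c)$.
\end{theorem}

The best lower bound that follows from earlier work is logarithmic in $k$. The constant $c$ that our proof gives is extremely small, and we have not tried to optimize it. We get a much larger exponent for \emph{oblivious} algorithms. These pick a tree separating the reference centers without looking at the data points, and then slide its thresholds to make it faithful. The natural faithful version of Random Thresholds is of this kind.

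\begin{theorem}[Lower Bound for Oblivious Algorithms]\label{thm:oblivious}
If $k$ is a power of two, then for every oblivious algorithm there is an instance with equal clusters on which it loses a factor of $\Omega(k^{\log_2(3/2)}/\ln k)\geq\Omega(k^{0.58})$ in expectation.
\end{theorem}

Since a tree can have depth $k-1$, compounding mistakes might even cause an exponential loss. We show that this can be avoided, for arbitrary cluster sizes.

\begin{theorem}[Upper Bound for Exact Sizes]\label{thm:exact}
Given any reference clustering, a deterministic polynomial-time algorithm finds a faithful tree of cost at most $2k-1$ times the reference cost.
\end{theorem}

The example above shows that this is tight for $k=2$. Our last result is that a small tolerance removes the polynomial dependence on $k$.

\begin{theorem}[Upper Bound for Approximate Sizes]\label{thm:slack}
Let $\eps\in(0,1)$, and suppose that every reference cluster has at least $1/\eps$ points. A randomized polynomial-time algorithm finds an $\eps$-faithful tree of expected cost $O(\eps^{-1}\ln^2k)$ times the reference cost.
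\end{theorem}

The $\Omega(\ln k)$ instance of~\cite{DFMR20} has equal clusters. So for large clusters, the price of $\eps$-faithful trees lies between
\[
\Omega\big(\ln k+\min\{k,1/\eps\}^c\big)\qquad\text{and}\qquad O\big(\min\{k,\ \eps^{-1}\ln^2k\}\big).
\]
These bounds are polynomially related for all $k$ and $\eps$, but they do not match. We leave open the correct exponent for $\eps=0$, and whether $O(\ln k)$ is achievable for constant $\eps$.

\subsection{Outline and Technical Overview}

\paragraph{Mistakes reproduce.}
Place a large cluster at every vertex of the cube $\{0,1\}^d$, where $k=2^d$, and move one point from $\mathbf 1$ to $\mathbf 0$. The reference clustering restores the balance at cost $d$. A cut that separates the surplus from the deficit must hand a point across. This point is whichever one comes first in the coordinate being cut, so an adversary can select it by an arbitrarily small perturbation. Afterwards \emph{both} children have a surplus and a deficit. If the selected points are random, an oblivious cut separates such a pair half of the time, and the number of pairs grows by $3/2$ per level. This gives Theorem~\ref{thm:oblivious}.

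\paragraph{Making all coordinates look alike.}
An algorithm that sees the data escapes this instance by first cutting the coordinates on which the surplus and the deficit agree. To prevent this, we hand over many points at once, distributed as a product of biased coins. The imbalance at a node is then a signed combination of such product distributions. It is symmetric in the remaining coordinates, so the choice of coordinate no longer matters.

\paragraph{Keeping the growth going.}
The difficulty is that the adversary is not adaptive. Each coordinate has one ordering of the data,	and it must serve every node of the tree. We build this ordering in rounds. A round starts from nodes that have a surplus at their bottom corner. Along the all-zeros path below such a node, the surplus produces $\Theta(R)$ deficits of comparable mass in side branches, where $R$ is a large constant. As these deficits spread down the tree, they create surpluses at top corners.

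The next round can only serve nodes that have the same number of zeros, and it makes use of only a fixed amount of each surplus. We tune the biases so that an $\Omega(1/\sqrt R)$ fraction of each deficit is usable. Thus a round of constant depth multiplies the usable mass by $\Omega(\sqrt R)$, and polynomial growth follows.

\paragraph{Upper bounds.}
For exact sizes, we follow each original mistake with a token that may be copied, but that reaches every center at most once. Choosing cuts by their ratio of mistakes to balance then makes the total cost telescope. For approximate sizes, we move a threshold only when a child has used up its tolerance. Such a child absorbs a number of mistakes proportional to its size, so mistakes are consumed instead of multiplied.

\paragraph{Outline.}
The upper bounds are in \S\ref{sec:exact} and \S\ref{sec:slack}. In \S\ref{sec:cube} we set up the instances on the cube and prove Theorem~\ref{thm:oblivious}. The proof of Theorem~\ref{thm:lower} is in \S\ref{sec:main}.

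\subsection{Further Related Work}

The price of explainability has also been studied for other objectives~\cite{LM21,Kul26}, for trees with extra leaves~\cite{FMR20,MS22}, and for trees of limited depth~\cite{DGK23}. We are not aware of earlier bounds that take cluster sizes into account. Without explainability, allowing a $1+\eps$ violation is a standard relaxation of capacitated $k$-medians; see, e.g.,~\cite{DL16}.

A faithful tree with equal clusters is a $k$-d tree~\cite{Ben75} with quantile splits. Such splits have long been used to construct transport plans, as in the matching theorem of Ajtai, Koml\'os and Tusn\'ady~\cite{AKT84} and the no-collision maps of~\cite{NIO20}. Theorem~\ref{thm:lower} says that plans obtained from axis-aligned quantile splits can be polynomially far from optimal, even when every split is chosen with full knowledge of the data.

\subsection{Preliminaries and Notation}

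All norms are $\ell_1$ norms. The data set $\cX\subseteq\mathbb R^d$ is in \emph{general position}: no two points agree in any coordinate. A \emph{reference clustering} is a map $\pi$ from $\cX$ onto a set $\cU=\{\mu^1,\dots,\mu^k\}$ of distinct centers. It need not send each point to its closest center. Its sizes are $n_j:=|\pi^{-1}(\mu^j)|$, and $\cost(\pi):=\sum_x\|x-\pi(x)\|$.

A \emph{cut} $h=(i,\theta)$ separates $\{x_i\le\theta\}$ from $\{x_i>\theta\}$. We give the set of cuts the Lebesgue measure in each coordinate, so the cuts separating $x$ from $y$ have measure $\|x-y\|$.

A threshold tree $T$ with $k$ leaves is $\eps$-faithful if its leaves can be numbered so that leaf $j$ has between $(1-\eps)n_j$ and $(1+\eps)n_j$ points. In $\cost(T)$, each leaf is served by its best center in $\mathbb R^d$. Our upper bounds simply serve leaf $j$ by $\mu^j$. We write $\cX_v$ for the points that reach node $v$, and $\cU_v$ for the centers assigned to the leaves below it.

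\section{Exact Sizes via Tokens}\label{sec:exact}

We now prove Theorem~\ref{thm:exact}. Give each center $\mu^j$ exactly $n_j$ \emph{seats}. At every node $v$ we maintain a pairing of $\cX_v$ with the seats of $\cU_v$, starting from $\pi$ at the root. A seat may hold one \emph{token}, and each token has a \emph{hub} $z\in\mathbb R^d$. The \emph{charge} of a pair consisting of a point $x$ and a seat at $\mu$ is
\[
\|x-\mu\|\ \text{ if the seat has no token},\qquad
\|x-z\|+\|z-\mu\|\ \text{ if its token has hub $z$}.
\]
The charge is always at least $\|x-\mu\|$. Hence giving the seat a token with hub $z$, in place of any earlier token, raises the charge by at most $2\|\mu-z\|$.

\subsection{The Algorithm}

Consider a node $v$ with at least two centers. Let $z_v$ be a coordinate-wise median of $\cU_v$, and let $W_v$ be the total charge of the pairs without tokens. For a cut $h$, let $f(h)$ be the number of these pairs that it separates, and let $b(h)$ be the number of centers on its smaller side. Then
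\[
\int f(h)\,dh=W_v\qquad\text{and}\qquad \int b(h)\,dh=\sum_{\mu\in\cU_v}\|\mu-z_v\|=:B_v>0.
\]
So there is a cut $h_v$ with $b(h_v)\geq1$ and
\begin{equation}\label{eq:ratio}
f(h_v)\,B_v\le W_v\,b(h_v).
\end{equation}
It can be found by trying all combinatorially distinct cuts. (A cost-to-balance rule of this type was used for $k$-means in~\cite{EMN22}.) We split $\cU_v$ according to $h_v$, and then do the following.
\begin{enumerate}[nosep]
\item Each tokenless pair separated by $h_v$ gets its own new token, with hub $z_v$.
\item Slide the threshold until each child has as many points as seats. Say it moves weakly to the right; the other case is symmetric. Any pair that now has a left seat and a right point was separated by $h_v$, and so it has a token. Match these pairs with the equally many pairs that have a right seat and a left point.
\item For each two matched pairs, copy the token of the first to the second, and exchange their points.
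\end{enumerate}
Every pair now lies within one child, and we recurse. The resulting tree is faithful.

\subsection{Bounding the Cost}

\begin{lemma}[One Visit per Center]\label{lem:token}
Each token is given to the seats of any one center at most once.
\end{lemma}
\begin{proof}
In Step 3 a holder makes at most one copy, and the copy goes to the other child. By induction, each node has at most one holder of a given token. Suppose a seat of $\mu$ receives the token. From then on, this seat is the only possible holder in the node containing $\mu$, and its copies go to nodes that do not contain $\mu$.
\end{proof}

Exchanging points between two seats with the same hub does not change the total charge. By Lemma~\ref{lem:token}, a token created at $v$ and all of its copies add at most $2B_v$. With~\eqref{eq:ratio}, this gives
\[
\cost(T)\le\cost(\pi)+2\sum_v W_v\,b(h_v).
\]
A tokenless pair is an original pair $(x,\pi(x))$. It contributes to $W_v$ only on the path from the root to the leaf of $\pi(x)$. Each node $v$ of this path discards at least $b(h_v)$ centers, so these numbers sum to at most $k-1$. Therefore $\cost(T)\le(2k-1)\cost(\pi)$, which proves Theorem~\ref{thm:exact}.

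\section{Approximate Sizes via a Guide Tree}\label{sec:slack}

To prove Theorem~\ref{thm:slack}, we first build a \emph{guide tree} that separates the centers and ignores their sizes. We then move its thresholds as little as possible.

\subsection{The Guide Tree}

For an internal node $v$, let the \emph{scale} $D_v$ be the diameter of $\cU_v$ rounded up to a power of two. Leaves have scale $0$. Let $F_v$ be the number of points $x\in\cX$ such that $\pi(x)\in\cU_v$ and the cut at $v$ separates $x$ from $\pi(x)$. The next lemma is essentially the analysis of Gamlath et al.~\cite{GJPS21}. We include a proof, phrased with exponential clocks as in~\cite{GPSY23}.

\begin{lemma}[Guide Tree]\label{lem:guide}
One can sample a guide tree with $\EE[\sum_vF_vD_v]\le O(\ln^2k)\cdot\cost(\pi)$.
\end{lemma}
\begin{proof}
Call a cut \emph{admissible} at $v$ if it splits $\cU_v$ and separates no two centers of $\cU$ that are within distance $D_v/(2k^2)$. The second condition excludes cuts of measure at most $D_v/4$. At each node, let admissible cuts arrive as a Poisson process of unit intensity, and take the first one.

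Fix $x$, and let $\tau_D$ be the total time for which the node containing $\pi(x)$ has scale $D$. During this time, two of its centers at distance more than $D/2$ are separated at rate at least $D/4$. So $\Pr[\tau_D>t]\le k^2e^{-tD/4}$, and $D\cdot\EE[\tau_D]\le4(1+2\ln k)$.

Let $h$ be a cut, and let $\rho$ be the distance from $\pi(x)$ to the closest center across $h$. For $h$ to be admissible at a node of scale $D$ containing $\pi(x)$, we need $\rho\le D<2k^2\rho$. This allows at most $2+2\log_2k$ scales. Integrating over the cuts that separate $x$ from $\pi(x)$, the expected contribution of $x$ is at most $4(1+2\ln k)(2+2\log_2k)\,\|x-\pi(x)\|$.
\end{proof}

\subsection{Moving the Thresholds}

Define the target size $N_v:=\sum_{\mu^j\in\cU_v}n_j$ and the tolerance $S_v:=\sum_{\mu^j\in\cU_v}\lfloor\eps n_j\rfloor$. Since $\eps n_j\ge1$, we have $S_v\ge\eps N_v/2$. Going down the tree, we maintain that the excess $e_v:=|\cX_v|-N_v$ satisfies $|e_v|\le S_v$. At the leaves, this says that the tree is $\eps$-faithful.

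Let $v$ have children $1$ and $2$. The invariant holds for both exactly when
\[
e_1\in[-S_1,S_1]\cap[e_v-S_2,\,e_v+S_2].
\]
This interval is nonempty and has integer endpoints. If the guide threshold gives a value in it, we keep that threshold. Otherwise we slide the threshold past the smallest number $t>0$ of points that reaches the interval. In that case, one child $w$ would have had $|e_w|=S_w+t$ under the guide threshold, and we declare one such child \emph{saturated}.

A node is \emph{live} if neither it nor any ancestor is saturated. Let $\mathcal S$ be the set of saturated nodes with a live parent, and write $\bar w$ for the parent of $w$.

\begin{lemma}[Saturation Consumes Mistakes]\label{lem:consume}
$\sum_{w\in\mathcal S}S_wD_{\bar w}\le2\sum_vF_vD_v$.
\end{lemma}
\begin{proof}
Let $\dfc(v)$ be the size of the symmetric difference of $\cX_v$ and $\pi^{-1}(\cU_v)$, so that $\dfc(v)\ge|e_v|$. Under the guide threshold, the values of $\dfc$ at the children of $v$ would sum to at most $\dfc(v)+2F_v$. A saturated child $w$ accounts for at least $S_w+t$ of this sum, and sliding adds at most $t$ to its sibling. Scales do not increase down the tree, so for each live internal node $v$,
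\[
\sum_{\text{live children }w}\dfc(w)D_w+\sum_{\text{saturated children }w}S_wD_v\ \le\ \dfc(v)D_v+2F_vD_v.
\]
Sum this over $v$, and use that $\dfc$ vanishes at the root.
\end{proof}

Suppose $x$ does not reach the leaf of $\pi(x)$, and let $v$ be the node where they part. The cost of $x$ grows by at most $D_v$. If $v$ is live and kept its threshold, then $x$ is counted in $F_v$. Otherwise there is a $w\in\mathcal S$ with $D_v\le D_{\bar w}$ such that $x\in\cX_w$ or $\pi(x)\in\cU_w$. Each $w$ has at most $3N_w\le6S_w/\eps$ such points. By Lemma~\ref{lem:consume},
\[
\cost(T)\le\cost(\pi)+(1+12/\eps)\sum_vF_vD_v,
\]
and Theorem~\ref{thm:slack} follows from Lemma~\ref{lem:guide}.

\section{Lower Bounds on the Cube}\label{sec:cube}

Let $k=2^d$. Our instances consist of points at the vertices of $\{0,1\}^d$, together with an ordering of the points for each coordinate that breaks the ties. An arbitrarily small perturbation realizes these orderings and puts the points in general position. We may therefore compute all costs with the unperturbed points.

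\subsection{The Instances}

We measure sets of points by \emph{mass}, where one unit of mass is $M$ points. All the masses we prescribe are rational, and $M$ is any positive integer that makes the numbers of points integral.

An instance is specified by its \emph{queues}. For each coordinate $i$ and each $b\in\{0,1\}$, the queue $Q^i_b$ is a list of points located at vertices with $x_i=b$. Different queues have no points in common. Let $s$ be the smallest integer that exceeds the total mass of the queues by at least $1$, and let $m:=10k^2s$.

Add \emph{bulk} points of mass $m-s$ at every vertex. Then add filler points until $\mathbf 0$ has mass $m+1$, the vertex $\mathbf 1$ has mass $m-1$, and every other vertex has mass $m$. The points outside the bulk have total mass $ks$. The reference clustering has a center at each vertex, and it assigns one unit of mass at $\mathbf 0$ to the center $\mathbf 1$. Its clusters all have mass $m$, and its cost is $d$.

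In coordinate $i$, the points with $x_i=b$ are ordered as follows, going outwards from the gap between $0$ and $1$. First comes $Q_b^i$, then the other non-bulk points, and finally the bulk. The bulk is listed round-robin, one point from each vertex at a time.

\subsection{What a Cheap Tree Looks Like}

Fix an $\eps$-faithful tree $T$, and assume that $\xi:=\eps km\le1$. A node with $j$ leaves below it has mass within $\xi$ of $jm$.

Call a node \emph{regular} if there is a face $\Phi$ of the cube, with a set $I$ of free coordinates, such that
\begin{enumerate}[nosep,label=(\roman*)]
\item the node has $2^{|I|}$ leaves below it, and
\item among the bulk and the queues $Q^i_b$ with $i\in I$, it contains exactly the points located in $\Phi$.
\end{enumerate}
The root is regular. The following routine lemma is proved in Appendix~\ref{app:cube}.

\begin{lemma}[Cheap Trees Halve Faces]\label{lem:regular}
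Suppose $\cost(T)<k$. Then every regular internal node is cut in a free coordinate, with equally many leaves on the two sides. Moreover, every point of a regular node that lies outside its face is at distance at least $1$ from the center of its leaf.
\end{lemma}

The \emph{excess} of a regular node is the function $\sigma$ on $\{0,1\}^I$ given by
\[
\sigma(y):=(\text{mass of the node's points that agree with $y$ on $I$})-m.
\]
Its values sum to at most $\xi$ in absolute value. Suppose the node is halved in coordinate $i\in I$, and let $\delta_b:=\sum_{y:y_i=b}\sigma(y)$. Call a queue point \emph{visible} if it is located in $\Phi$.

\begin{obs}[Handing Over]\label{obs:hand}
If $\delta_b>\xi$, then the $b$-side hands mass between $\delta_b-\xi$ and $\delta_b+\xi$ to the other child. Provided that $Q^i_b$ has this much visible mass, the points handed over are the first visible points of $Q^i_b$, and both children are regular.
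\end{obs}

The mass handed over is at most $1+\sum_y|\sigma(y)|$. This quantity is $3$ at the root and at most doubles from a node to its child, so no hand-over exceeds $3k$.

\subsection{Oblivious Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}]
Take $M=1$ and $\eps=0$, and choose $r^1,\dots,r^d\in\{0,1\}^d$ independently and uniformly. Let $Q^i_b$ have one point at each vertex with $x_i=b$, sorted by distance from $r^i$. At any regular node, its first visible point agrees with $r^i$ on the free coordinates other than $i$.

Fix the separating tree chosen by the algorithm. It is independent of the $r^i$, and each of its nodes halves a face. Give the root the \emph{load} $(\mathbf 0,\mathbf 1)$. A load $(x,y)$ means that the excess is $+1$ at $x$ plus $-1$ at $y$, both restricted to the free coordinates. Suppose a node with this load is cut in coordinate $i$. If $x_i=y_i$, nothing is handed over and one child inherits the load. Otherwise one point is handed over, and the children get the loads $(x,r^i)$ and $(r^i,y)$.

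The load of a node consists of two different members of the list $\mathbf 0,\mathbf 1,r^1,\dots,r^d$. Which two they are, if any, depends only on the entries of these vectors in the node's fixed coordinates. So given the load, $x_i\ne y_i$ has probability at least $1/2$. Hence the expected number of points handed over at the last level is at least $\frac12(3/2)^{d-1}$.

Each leaf has a majority of its points at its own vertex, which is therefore its center. So each of the points handed over pays at least $1$, while the reference cost is $d=\log_2k$. Averaging over the $r^i$ gives a fixed instance.
\end{proof}

\section{A Polynomial Lower Bound for Every Tree}\label{sec:main}

We now design queues for which the choice of coordinate is irrelevant. Throughout, $T$ is an $\eps$-faithful tree with $\cost(T)<k$. The \emph{address} of a node is the bit string that records the sides taken to reach it. We write $u$ for the number of ones in the address and $z$ for the number of zeros.

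\subsection{Clouds and Slices}

All the queues $Q^i_0$ follow one template $Q_0$, and all the queues $Q^i_1$ follow one template $Q_1$. A template is a list of \emph{layers}. Each layer assigns masses to vertices according to their $d-1$ coordinates other than $i$, and the order within a layer is arbitrary. There are three kinds of layers.
\begin{itemize}[nosep]
\item A \emph{cloud} with bias $\lambda\in(0,1)$ and weight $A$ puts mass $A\lambda^{j}(1-\lambda)^{d-1-j}$ on each vertex with $j$ ones.
\item The \emph{top slice} $t$ puts mass $3k$ on each vertex with exactly $t$ zeros.
\item The \emph{bottom slice} $t$ puts mass $3k$ on each vertex with exactly $t$ ones.
\end{itemize}
Let $\beta_\lambda$ be the distribution of independent bits with mean $\lambda$. Thus $\beta_0$ and $\beta_1$ are the bottom and top corners.

At a regular node, a cloud has visible mass $A\lambda^u(1-\lambda)^z$, and this mass is distributed as $\beta_\lambda$ on the remaining free coordinates. The top slices $t<z$ are invisible, and the visible part of the top slice $z$ is mass $3k$ at the top corner. The same holds for bottom slices, with $u$ in place of $z$.

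Call a hand-over \emph{clean} if it consists of the entire visible parts of some clouds, followed by some mass at a corner. The excess at the root is $\beta_0-\beta_1$. At a node reached by clean hand-overs, the excess has the form
\[
\sigma=\sigma_\bot\,\beta_0+\sigma_\top\,\beta_1+\sum_{\text{clouds }\ell}\sigma_\ell\,\beta_{\lambda_\ell},
\]
where the coefficients are defined by the following rule. Treat the two corners as components of bias $0$ and $1$. If a component has bias $\lambda$ and coefficient $\alpha$, and mass $\omega$ of it is handed over, then its coefficient becomes
\begin{equation}\label{eq:update}
\lambda\alpha\pm\omega\ \text{ in the $1$-child},\qquad(1-\lambda)\alpha\mp\omega\ \text{ in the $0$-child},
\end{equation}
with the plus sign in the receiving child. Summing over all components, we also have
\begin{equation}\label{eq:flux}
\delta_1=\sum\lambda\alpha,\qquad \delta_0=\sum(1-\lambda)\alpha,\qquad \Big|\sum\alpha\Big|\le\xi.
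\end{equation}
None of this depends on the coordinate being cut. It is also unchanged by \emph{mirroring}, which exchanges $0$ with $1$, top with bottom, and $\lambda$ with $1-\lambda$.

\subsection{The Construction}

Fix the constants
\[
q:=2^{-6},\qquad R:=2^{48},\qquad\gamma:=q^R,\qquad\kappa:=q\gamma/24,
\]
and an integer $F\geq 1$ so large that
\begin{equation}\label{eq:F}
(2+128R)\cdot(1-q)^F\cdot2/\kappa\le q\kappa/4.
\end{equation}
The next lemma chooses the biases. It is proved in Appendix~\ref{app:main}.

\begin{lemma}[Tuning the Bias]\label{lem:tune}
For each integer $b\in[R,2R]$ there are a bias $\lambda\in[2/3,1-q]$ and a set $\mathcal W_b$ of bit strings with the following properties.
\begin{enumerate}[nosep,label=(\roman*)]
\item The strings have a common length of at most $128R$. Each has exactly $b$ zeros and ends in a zero.
\item Each string has probability at least $\gamma$ under $\beta_\lambda$.
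\item $|\mathcal W_b|\ge q/(24\gamma\sqrt R)$.
\end{enumerate}
\end{lemma}

We build the templates in rounds, always appending layers at the end. Alongside them we define prefix-free sets of addresses $\cG_0,\cG_1,\dots$, where $\cG_0$ contains only the empty address. For even $g$ all addresses in $\cG_g$ have the same number of ones, and for odd $g$ they have the same number of zeros.

\paragraph{Round $g+1$, for even $g$.}
Let $U$ be the common number of ones in $\cG_g$. Let $Z$ be $F$ plus the largest number of zeros in $\cG_g$, and let $Z':=Z+2R+1$. For $0\le j<R/2$, set
\[
t_j:=Z+2j\qquad\text{and}\qquad b_j:=Z'-(t_j+1)=2R-2j.
\]
\emph{Cloud $j$} has the bias $\lambda_j$ that Lemma~\ref{lem:tune} gives for $b_j$. Its weight is chosen so that its visible mass at $(u,z)=(U,t_j)$ equals $L:=q\kappa^g/4$.
\begin{itemize}[nosep]
\item Append the top slices $0,1,\dots,Z'-1$ to $Q_0$, inserting each cloud $j$ just before slice $t_j$.
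\item Append the top slices $0,1,\dots,Z'-1$ to $Q_1$.
\end{itemize}
To form $\cG_{g+1}$, take any address in $\cG_g$ and any $j$. Append zeros until there are $t_j+1$ of them, then a single one, and then any string of $\mathcal W_{b_j}$. The resulting addresses are distinct and prefix-free, and each has exactly $Z'$ zeros.

\medskip
For odd $g$, round $g+1$ is the mirror image. Lemma~\ref{lem:tune} gives
\begin{equation}\label{eq:growth}
\frac{\kappa^{g+1}|\cG_{g+1}|}{\kappa^g|\cG_g|}\ \ge\ \kappa\cdot\frac R2\cdot\frac{q}{24\gamma\sqrt R}\ =\ \frac{q^2\sqrt R}{1152}\ \ge\ 2.
\end{equation}
The largest number of ones plus the largest number of zeros grows by at most $P:=F+130R+2$ per round. So there is room for $G:=\lfloor d/P\rfloor$ rounds.

\subsection{The Invariant}

At a node, let $\omega_b$ be the visible mass of those clouds of $Q_b$ that come from rounds $1,\dots,g$. Let $p:=\sum_\ell\max(\sigma_\ell,0)$, where the sum is over the clouds of these rounds in both templates.

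\begin{prop}[Surpluses Persist]\label{prop:inv}
Suppose $\xi\le q\kappa^G/12$, and let $0\le g\le G$. Each address in $\cG_g$ belongs to a regular node, reached by clean hand-overs that use only layers of rounds $1,\dots,g$. For even $g$, this node satisfies:
\begin{enumerate}[nosep,label=(\alph*)]
\item $\sigma_\bot\ge\kappa^g$ and $\sigma_\top\le0$;
\item no slice of rounds $1,\dots,g$ is visible;
\item $p+\omega_0\le q\kappa^g/4$ and $\omega_1\le\kappa^{g-1}$.
\end{enumerate}
For odd $g$, it satisfies the mirrored conditions. If $g\ge1$, the node contains mass at least $\kappa^g$ located outside its face.
\end{prop}

\begin{proof}
The case $g=0$ is immediate. By symmetry it suffices to go from an even $g$ to $g+1$. Write $\eta:=\kappa^g$ and $\eta':=\kappa^{g+1}$, and note that $L\gamma/3=2\eta'$. Call the clouds of rounds $1,\dots,g$ \emph{old} and those of round $g+1$ \emph{new}. Throughout the proof, $p$, $\omega_0$ and $\omega_1$ refer to the old clouds. Every cloud has bias in $[q,1-q]$. Visible masses never increase down the tree, so by (b) the old slices play no further role. We follow an address of $\cG_{g+1}$ in three stages.

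\medskip\noindent\textbf{Stage 1: the run of zeros.}
We claim that at every node of this run, including the last one (where $z=t_j+1$), the following hold:
\begin{equation}\label{eq:spine}
\sigma_\bot\ge\eta,\qquad \sigma_\top\le0,\qquad\sigma_\ell\le0\text{ for new clouds }\ell,\qquad p+\omega_0\le q\eta/4.
\end{equation}
They hold at the start. Suppose they hold at some node. The coefficients other than $\sigma_\bot$ sum to at most $\xi-\eta$. Their biases are at least $q$, and their positive parts sum to $p$. By~\eqref{eq:flux}, $\delta_1\le q(\xi-\eta)+p$, and so
\[
\delta_0-\xi\ \ge\ q\eta-p-3\xi\ \ge\ \omega_0+q\eta/2\ =\ \omega_0+2L.
\]
The first visible slice of $Q_0$ is the new top slice $z$. Ahead of it are the old clouds and the new clouds $\ell$ with $t_\ell\le z$. Such a new cloud has visible mass $L(1-\lambda_\ell)^{z-t_\ell}\le L\cdot3^{-(z-t_\ell)}$, and these masses sum to less than $2L$.

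By Observation~\ref{obs:hand}, the $0$-side hands over all these clouds and then some mass at the top corner. The slice suffices, since no hand-over exceeds $3k$. So the hand-over is clean, and both children are regular.

The $0$-child receives nothing, and no bottom mass is moved. By~\eqref{eq:update}, it keeps $\sigma_\bot$, and its nonpositive coefficients stay nonpositive. Each of $p$, $\omega_0$ and $\omega_1$ is multiplied by at most $1-q$. This proves~\eqref{eq:spine}. The run has at least $F$ steps, so by (c) it ends with
\begin{equation}\label{eq:flush}
p+\omega_0+\omega_1\le(1-q)^F\cdot2\eta/\kappa.
\end{equation}
At most $1+128R$ steps remain, and a clean one raises $p$ by at most $\omega_0+\omega_1$. By~\eqref{eq:F} and~\eqref{eq:flush}, as long as the hand-overs remain clean we have
\begin{equation}\label{eq:noise}
p+\omega_0+\omega_1\le q\eta'/4.
\end{equation}

\medskip\noindent\textbf{Stage 2: the single one.}
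We now pass from the node with $z=t_j+1$ to its $1$-child, where $\sigma_\bot=0$. Consider a new cloud $\ell\le j$, and let $\omega$ be its visible mass one step earlier, at $z=t_j$. All of that mass was handed over. So at $z=t_j+1$ the cloud has coefficient at most $-\omega$ and visible mass $(1-\lambda_\ell)\omega$. Its coefficient in the $1$-child is therefore at most
\[
-\lambda_\ell\,\omega+(1-\lambda_\ell)\,\omega\le-\omega/3.
\]
The new clouds $\ell>j$ have not been touched, since $t_{j+1}>t_j+1$. Thus all new clouds have nonpositive coefficients, and cloud $j$ has coefficient at most $-L/3$.

\medskip\noindent\textbf{Stage 3: the string from $\mathcal W_{b_j}$.}
We claim that at each step of this string, the $1$-side hands over the old clouds of $Q_1$ followed by some mass at the top corner. Suppose this has been true so far. Then $\sigma_\bot=0$, and the coefficient of each new cloud has been multiplied by the probability, under its bias, of the prefix read so far. Hence these coefficients are nonpositive, and by Lemma~\ref{lem:tune}(ii),
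\begin{equation}\label{eq:deficit}
\sigma_j\le-L\gamma/3=-2\eta'.
\end{equation}
The top corner does not contribute to $\delta_0$. So $\delta_0\le-2q\eta'+p$, and by~\eqref{eq:flux} and~\eqref{eq:noise},
\[
\delta_1-\xi\ \ge\ 2q\eta'-p-2\xi\ >\ \omega_1.
\]
The string ends in a zero, so $z<Z'$ until it is finished. Therefore the first visible slice of $Q_1$ is the new top slice $z$, and only the old clouds are visible ahead of it. Observation~\ref{obs:hand} proves the claim for this step.

\medskip\noindent\textbf{The final node.}
Here~\eqref{eq:noise} and~\eqref{eq:deficit} still hold. We have $\sigma_\bot=0$, and~\eqref{eq:flux} gives $\sigma_\top\ge2\eta'-p-\xi\ge\eta'$. This is the mirror of (a). Since $z=Z'$, all new slices are invisible, which gives (b).

The new clouds lie in $Q_0$ and have nonpositive coefficients, so~\eqref{eq:noise} gives the mirror of the first part of (c). For the second part, the clouds of $Q_0$ from rounds $1,\dots,g+1$ have visible mass at most
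\[
\omega_0+\sum_\ell L\cdot3^{-(Z'-t_\ell)}\le\omega_0+L\le\eta.
\]
Finally, the last step went to a $0$-child, which inherits nothing of its parent's $\sigma_\top$ by~\eqref{eq:update}. So the final $\sigma_\top\ge\eta'$ is mass received from the $1$-side in that step, and this mass lies outside the face.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

First let $k=2^d$ with $d\ge P$. Each template has $O(d^2)$ layers. A slice has total mass at most $3k^2$, and a cloud has weight at most $q^{-d}=k^6$. Hence $s$ and $m$ are $k^{O(1)}$. We also have $\kappa^G\ge k^{-O(1)}$. So there is a constant $C\ge2$ such that $\eps\le k^{-C}$ implies $\xi=\eps km\le q\kappa^G/12$.

For such $\eps$, consider any $\eps$-faithful tree. If its cost is at least $k$, then it is at least $2^G$. Otherwise Proposition~\ref{prop:inv} applies. The nodes of $\cG_G$ are disjoint, and each holds mass at least $\kappa^G$ outside its face. By Lemma~\ref{lem:regular} and~\eqref{eq:growth}, the cost is at least $\kappa^G|\cG_G|\ge2^G$. The reference cost is $d$, so the ratio is at least
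\[
2^{\lfloor d/P\rfloor}/d=\Omega\big(k^{1/(2P)}\big).
\]

For general $k$ and $\eps$, let $k'$ be the largest power of two with $k'\le\min\{k,\eps^{-1/C}\}$. If $k'<2^P$, the claimed bound is a constant, and any instance whose reference clustering is optimal and has positive cost will do. Otherwise, take the instance above for $k'$ clusters. Add $k-k'$ clusters of mass $m$, each concentrated at its own location very far from the cube.

A tree of cost below $k'$ has no leaf that mixes cube points with far points. Restricting it to the cube points gives a tree whose leaves have mass $(1\pm\eps)m$. Since $\eps<1/(k'+1)$, there are exactly $k'$ of them, and so the bound for $k'$ applies. This proves the theorem with $c=1/(2CP)$. The clusters can be made arbitrarily large by replacing $M$ with a multiple of itself.

\appendix

\section{Proofs from Section~\ref{sec:cube}}\label{app:cube}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
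We may take the center of each leaf to be a coordinate-wise median at a vertex of the cube. Every leaf has mass at least $m-1$. Write $B:=m-s\ge9k^2s$ for the bulk mass at a vertex.

Suppose the left child of a regular node has $j$ leaves, where $1\le j<2^{|I|}$. Its bulk mass is within $1+ks\le B/2$ of $jB$. In the coordinate being cut, the bulk of $\Phi$ forms two round-robin blocks of mass $2^{|I|-1}B$ if the coordinate is free, and a single block otherwise. So unless the coordinate is free and $j=2^{|I|-1}$, the threshold splits a block into two parts of mass at least $B/2$ each. A vertex $y$ of that block then has mass at least $B/(2k)-1$ on each side.

If no leaf on the left is centered at $y$, then all the mass of $y$ on the left is at distance at least $1$ from its center. If some leaf on the left is centered at $y$, then it has mass at most $m+2-B/(2k)$ at $y$, and the rest of its mass is at distance at least $1$. In both cases $\cost(T)\ge B/(2k)-3\ge k$, a contradiction.

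For the second statement, a leaf below a regular node has bulk mass at least $m-1-ks\ge k$, all of it located in $\Phi$. Since $\cost(T)<k$, its center must be a vertex of $\Phi$.
\end{proof}

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:tune}]
Let $\varphi(a):=\max_{\lambda\in[0,1]}\lambda^a(1-\lambda)^b$, which is attained at $\lambda=a/(a+b)$. This function decreases to $0$ as $a$ grows, and $\varphi(2b)=(4/27)^b\ge(4/27)^{2R}\ge\gamma$. Let $a\ge2b$ be the largest integer with $\varphi(a)\ge\gamma$. Take $\lambda:=a/(a+b)\ge2/3$, and let $\mathcal W_b$ be the set of strings with $a$ ones and $b$ zeros that end in a zero. Property (ii) holds by the choice of $a$.

From $(1-\lambda)^b\ge\gamma=q^R\ge q^b$ we get $1-\lambda\ge q$. Hence $a+b=b/(1-\lambda)\le128R$, which gives (i).

For (iii), note that $\gamma>\varphi(a+1)\ge\lambda\varphi(a)$, so $\varphi(a)<3\gamma/2$. The standard estimate $\binom{a+b}{a}\varphi(a)\ge1/\sqrt{2(a+b)}$ (see~\cite[Ch.~10, Lemma~7]{McS77}) now gives
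\[
|\mathcal W_b|=\frac{b}{a+b}\binom{a+b}{a}\ \ge\ q\cdot\frac{1}{16\sqrt R}\cdot\frac{2}{3\gamma}\ =\ \frac{q}{24\gamma\sqrt R}.\qedhere
\]
\end{proof}

\end{document}
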